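\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KEN}{\mathrm{KEN}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{A Data-Processing Dichotomy for Entropy-based Novelty\\ of Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel-based Entropic Novelty (KEN) score of Zhang, Li and Farnia measures the novelty of a distribution $P$ relative to a reference $Q$ through the positive eigenvalues of a difference of kernel covariance matrices. We ask the following question: if the same map $f$ is applied to the samples of both distributions, can $P$ come to look more novel? We first prove that the KEN score never decreases when the kernel is multiplied by another real normalized kernel, and that it is concave in the kernel. The product inequality is false for complex kernels. It implies that the Gaussian KEN score is monotone in the bandwidth and is never increased by an affine contraction. We then prove a converse with no regularity assumption on $f$: every other map on a convex domain that takes at least three values increases the score by an unbounded factor. Moreover, if $f$ is not an affine contraction, then a layer of $w$ parallel copies of $f$ can raise the score from $e^{-\Omega(w)}$ to $\Omega(w)$. This applies to every nonlinear activation function, however small its Lipschitz constant.
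\end{abstract}

\section{Introduction}

Generative models are usually compared after their samples have passed through an embedding network and a kernel function. A prominent example is the \emph{Kernel-based Entropic Novelty (KEN)} score of Zhang, Li and Farnia \cite{ken}. Given a test distribution $P$, a reference distribution $Q$ and a threshold $\eta\ge1$, they form the difference $C_P-\eta C_Q$ of the two kernel covariance matrices and read its positive eigenvalues $\lambda_1,\lambda_2,\ldots$ as the frequencies of the novel modes. The score is
\[
\KEN(P|Q)=\sum_i\lambda_i\log\frac{S}{\lambda_i},\qquad S=\sum_i\lambda_i .
\]
The score depends strongly on the embedding and on the kernel bandwidth. The theory in \cite{ken} covers mixtures with well-separated components and does not compare two different choices.

Classical divergences have a simple rule for such comparisons, the data-processing inequality: applying the same map to both distributions never increases the divergence. An evaluator would like to rely on a similar rule. Widening the bandwidth, discarding features or moving all samples closer together should not make a model look more novel. However, KEN is the entropy of the positive part of an indefinite matrix, and the standard entropy inequalities do not apply to it.

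In this work, we determine which maps can increase the KEN score. We start with an inequality that holds for all distributions and all real normalized kernels $k,\ell$:
\[
\KEN_{k\cdot\ell}(P|Q)\ \ge\ \KEN_k(P|Q).
\]
It comes from a stronger statement: for every $r$, the total frequency of the novel modes after the first $r$ cannot decrease. These are the only constraints that relate the two positive spectra. The inequality fails for complex kernels, so it is not an instance of quantum data processing.

For the Gaussian kernel, it follows that affine contractions never increase the score. Our main result is that these are the only such maps, apart from two-valued maps, after which the score is trivially zero. All other maps fail by an unbounded factor. When a nonlinear activation is applied to each of $w$ coordinates, the novel mass $S$ can move from exponentially close to $0$ to exponentially close to $1$, and the score from exponentially small to linear in $w$. A small KEN score at one layer of a network therefore does not guarantee a small score at the next layer, even with a much wider kernel there.

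Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item Proving that KEN is monotone under products of real kernels and concave under mixtures of kernels, with no separation assumption (Theorem~\ref{thm:product}),
\item Deriving monotonicity in the bandwidth and a one-sided guarantee for random Fourier features (Corollary~\ref{cor}),
\item Characterizing the maps that never increase the Gaussian KEN score (Theorem~\ref{thm:rigid}),
\item Showing that a wide layer built from any map other than an affine contraction can turn negligible novelty into novelty of the largest possible order (Theorem~\ref{thm:wide}).
\end{itemize}

\section{Related Work}

\textbf{Spectral evaluation of generative models.} The Vendi \cite{vendi} and RKE \cite{rke} scores measure diversity through the spectrum of one kernel covariance matrix. Bach \cite{bach} studies the relative entropy of two such matrices and its dependence on the kernel. KEN was introduced in \cite{ken}. FINC \cite{finc} scales the method with random Fourier features and bounds the resulting error in the eigenvalues, and PromptSplit \cite{promptsplit} carries the spectral comparison over to prompt-guided models. To our knowledge, no inequality between the KEN scores of two kernels or two embeddings has appeared.

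\noindent\textbf{Majorization and definite pencils.} Two special cases of our product inequality are known. When the reference term is absent, it is the Bapat--Sunder theorem on Schur products \cite{bapat}; see also \cite{nielsen}. For the total mass $S$ alone, it is the contraction of the trace norm under a partial trace. Both cases hold over the complex numbers, whereas the general statement does not. Our proof combines two existing tools. The first is the trace minimization principle for definite pencils \cite{kovac}, which directly gives concavity of the relevant eigenvalue sums; see \cite{foth,bhatia} for related pseudo-Hermitian and symplectic inequalities. The second is the representation of real correlation matrices by Clifford unitaries, used for Schur multipliers by Ricard \cite{ricard}. Bourin and Lee \cite{bourin} use Clifford algebras in a similar way for positive block matrices.

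\noindent\textbf{Rigidity of analytic kernels.} The closest precedent for our converse is the work of Ikeda, Ishikawa and Sawano \cite{ikeda}. For a class of analytic kernels that includes the Gaussian, they show that only affine maps induce bounded composition operators on the reproducing kernel Hilbert space. An earlier result for the Fock space is in \cite{carswell}. Their hypothesis provides a bounded operator $V$ with $\phi(f(x))=V\phi(x)$ for the feature map $\phi$. In that case each positive eigenvalue, and hence KEN, grows by a factor of at most $\|V\|^2$. For the Gaussian kernel on convex domains, Theorem~\ref{thm:rigid} obtains affineness from this scalar consequence alone.

\noindent\textbf{Amplification of statistical distance.} Driving one distance to $0$ and another to $1$ by a single construction is the idea of the polarization lemma \cite{sahai,watrous02}. To obtain exponential rates in Theorem~\ref{thm:wide}, we use Wyner's coset coding \cite{wyner}. The new part is that every map other than an affine contraction supplies a gap to amplify.

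\section{Preliminaries}

\subsection{Kernel Covariance Matrix and the KEN Score}

Unless stated otherwise, a \emph{kernel} is a real positive semi-definite (PSD) function $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $k(x,x)=1$, where $\phi$ is a measurable map into a separable Hilbert space. For a finite signed measure $\mu$ and a distribution $P$, we write
\[
\Lambda(\mu):=\int\phi(x)\phi(x)^\top\,\mathrm d\mu(x),\qquad C_P:=\Lambda(P).
\]
We fix $\eta\ge1$ throughout. The \emph{novelty spectrum} $\lambda_1\ge\lambda_2\ge\cdots\ge0$ consists of the positive eigenvalues of $C_P-\eta C_Q$, padded with zeros. Following \cite{ken}, we define
\[
S_k(P|Q):=\sum_i\lambda_i,\qquad \KEN_k(P|Q):=\sum_{i:\lambda_i>0}\lambda_i\log\frac{S_k(P|Q)}{\lambda_i}\in[0,\infty].
\]
These quantities do not depend on the choice of feature map. We write $fP$ for the distribution of $f(X)$ when $X\sim P$, and likewise $f\mu$ for a signed measure.

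The Gaussian kernel with bandwidth $\sigma$ is $\exp(-\|x-y\|_2^2/2\sigma^2)$. Its feature vectors at distinct points are linearly independent, and its feature map on $\R^{d_1+d_2}$ is the tensor product of those on $\R^{d_1}$ and $\R^{d_2}$. An \emph{affine contraction} is a map $x\mapsto Ax+b$ with operator norm $\|A\|\le1$, or a restriction of such a map.

\subsection{Distances between Kernel Covariance Matrices}

Let $\|\cdot\|_1$ denote the trace norm. For finitely supported $P,Q$, we use the trace distance and one minus the fidelity,
\[
\Delta(P,Q):=\tfrac12\|C_P-C_Q\|_1,\qquad B(P,Q):=1-\bigl\|C_P^{1/2}C_Q^{1/2}\bigr\|_1 .
\]
We need the following standard facts \cite[Chapter 3]{watrous}. Neither quantity increases under a partial trace, and $1-B$ is multiplicative under tensor products. The Fuchs--van de Graaf inequalities and the monotonicity of fidelity under measurements give, for every orthogonal projection $M$,
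\begin{equation}\label{eq:fvg}
\tfrac12\Bigl(\sqrt{\tr MC_P}-\sqrt{\tr MC_Q}\Bigr)^2\ \le\ B(P,Q)\ \le\ \Delta(P,Q)\ \le\ \sqrt{2B(P,Q)} .
\end{equation}

\section{A Data-Processing Inequality for Novelty Evaluation}

Multiplying $k$ by a second kernel $\ell$ gives a finer view of the data, since two samples are now similar only if both kernels find them similar. A finer view can split a novel mode in two, which lowers its eigenvalue. It can also separate a test mode from a reference mode, which raises an eigenvalue. Individual eigenvalues are therefore not monotone, and we work with the following sums.

\begin{definition}
For an integer $r\ge0$, the \emph{residual novelty} after $r$ modes is $T^k_r(P|Q):=\sum_{i>r}\lambda_i$.
\end{definition}

The KEN score is an infimum of non-negative combinations of these sums. All proofs are in the Appendix.

\begin{proposition}\label{prop:gibbs}
We have $\KEN_k(P|Q)=\inf\sum_{r\ge0}(c_{r+1}-c_r)\,T_r^k(P|Q)$, where the infimum is over real sequences $0=c_0\le c_1\le c_2\le\cdots$ with $\sum_{i\ge1}e^{-c_i}\le1$.
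\end{proposition}

\begin{theorem}\label{thm:product}
Let $k,\ell$ be kernels and $P,Q$ arbitrary distributions on the same space. For every $r\ge0$ and $t\in[0,1]$,
\begin{align*}
T_r^{k\ell}(P|Q)\ &\ge\ T_r^{k}(P|Q),\\
T_r^{tk+(1-t)\ell}(P|Q)\ &\ge\ t\,T_r^{k}(P|Q)+(1-t)\,T_r^{\ell}(P|Q).
\end{align*}
Both inequalities also hold with $\KEN$ in place of $T_r$.
\end{theorem}

The next proposition shows that the product inequality is sharp in two senses.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $a,b$ be non-increasing, non-negative sequences with finitely many non-zero terms, such that $\sum_{i>r}a_i\le\sum_{i>r}b_i\le1$ for all $r\ge0$. Then there are $P,Q,k,\ell$ whose novelty spectrum is $a$ under $k$ and $b$ under $k\ell$.
\item Let $\eta=1$, and allow complex normalized kernels, with $C_P=\int\phi\phi^*\,\mathrm dP$. Then there are $P,Q,k,\ell$ with $\KEN_{k\ell}(P|Q)=0$ and $\KEN_k(P|Q)=\frac13\log2$.
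\end{enumerate}
\end{proposition}

Part (a) also explains the factor $S$ by which \cite{ken} multiplies the entropy of the novel modes. The entropy $\KEN/S$ on its own is not monotone, as $a=(0.1,0.1)$ and $b=(0.9,0.1)$ show.

\subsection{Consequences for Bandwidths, Embeddings and Random Features}

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For the kernels $\exp(-\|x-y\|_2^\alpha/\sigma^\alpha)$ with $0<\alpha\le2$, which include the Gaussian kernels, KEN is non-increasing in $\sigma$.
\item For a Gaussian kernel and an affine contraction $f$, we have $\KEN(fP|fQ)\le\KEN(P|Q)$.
\item For the kernel $\exp(-\sum_j|x_j-y_j|/\sigma)$, the same inequality holds when $f$ applies a non-decreasing $1$-Lipschitz function to each coordinate.
\item Let $k$ be continuous and shift-invariant. Draw $\omega_1,\omega_2,\ldots$ independently from its spectral measure, and put $k_m(x,y)=\frac1m\sum_{j\le m}\cos(\omega_j^\top(x-y))$. For finitely supported $P,Q$, the mean $\mathbb E[\KEN_{k_m}(P|Q)]$ is non-decreasing in $m$ and converges to $\KEN_k(P|Q)$.
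\end{enumerate}
\end{corollary}

By (b), projecting onto principal components never raises the score, and concatenating two embeddings gives at least the larger of their two scores. By (d), a score computed from the random features of FINC \cite{finc} never overstates novelty on average.

\section{Characterization of the Maps that Can Increase Novelty}

In this section the kernel is Gaussian with $\sigma=1$, and we omit the subscript $k$. Bandwidths $\sigma$ before the map and $\sigma'$ after it are covered by replacing $f$ with $x\mapsto f(\sigma x)/\sigma'$.

One might expect Corollary~\ref{cor}(b) to extend to all $1$-Lipschitz maps. This is true of the RKE diversity score $-\log\mathbb E[k(X,X')^2]$, because such a map cannot lower any pairwise similarity. For novelty there is no such extension. We must set aside maps with only two values: after such a map, $fP-\eta fQ$ has at most one positive atom and the score is zero.

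\begin{theorem}\label{thm:rigid}
Let $\mathcal X\subseteq\R^d$ be convex, and let $f:\mathcal X\to\R^{d'}$ be any function that takes at least three values. The following are equivalent, where $P,Q$ range over finitely supported distributions on $\mathcal X$:
\begin{enumerate}[label=(\roman*)]
\item $f$ is an affine contraction;
\item $\KEN(fP|fQ)\le\KEN(P|Q)$ for all $P,Q$;
\item there is $\tau<\infty$ such that $\KEN(fP|fQ)\le\tau\,\KEN(P|Q)$ for all $P,Q$.
\end{enumerate}
\end{theorem}

Since $\mathcal X$ can be a small ball, the failure does not depend on outliers. However, an unbounded ratio might still involve only tiny scores. The next theorem shows that in wide layers the failure is also large in absolute terms. We write $f_w(x_1,\ldots,x_w):=(f(x_1),\ldots,f(x_w))$.

\begin{theorem}\label{thm:wide}
Let $\mathcal X\subseteq\R^d$ be convex, and suppose $f:\mathcal X\to\R^{d'}$ is not an affine contraction. Then there are a finite set $\mathcal X_0\subseteq\mathcal X$ and a constant $c>0$ such that, for every sufficiently large $w$, some distributions $P,Q$ on $\mathcal X_0^w$ satisfy
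\begin{align*}
S(P|Q)&\le e^{-cw}, & S(f_wP|f_wQ)&\ge1-e^{-cw},\\
\KEN(P|Q)&\le e^{-cw}, & \KEN(f_wP|f_wQ)&\ge cw .
\end{align*}
\end{theorem}

If $f$ is an affine contraction then so is $f_w$, so Corollary~\ref{cor}(b) and Theorem~\ref{thm:wide} form a dichotomy over all functions $f$. The linear growth has the best possible order, since the score is at most $w\log|\mathcal X_0|$. The theorem applies to ReLU and to $10^{-6}\tanh$. It also applies to $f(x)=1.01x$, which is a change of about one percent in the bandwidth.

Both theorems rest on the following statement about distances.

\begin{theorem}\label{thm:dist}
Let $\mathcal X\subseteq\R^d$ be convex, let $f:\mathcal X\to\R^{d'}$ be any function, and let $\mathsf d$ be either $\Delta$ or $B$. Suppose there is $\tau<\infty$ such that $\mathsf d(fP,fQ)\le\tau\,\mathsf d(P,Q)$ for all finitely supported $P,Q$ on $\mathcal X$. Then $f$ is an affine contraction.
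\end{theorem}

The idea is that two distributions on a short segment with many equal moments have almost the same kernel covariance matrix. If $f$ cannot separate such pairs, then the squared features of $f(x)$ are very well approximated by polynomials in $x$, and so extend to entire functions. The $n$th squared feature involves the power $f^{2n}$. Comparing the growth bounds over all $n$ forces $f$ to have degree at most one.

\section{Numerical Results}

\subsection{A Closed-Form Example with Four Modes}

Let $\eta=1$. Let $P$ be uniform on $(\pm1,0)$ and $Q$ uniform on $(0,\pm1)$. These are the four reference centers of the synthetic experiment in \cite{ken}. Consider the $1$-Lipschitz fold $f(x_1,x_2)=(x_1,|x_2|)$, which fixes the test modes and merges the two reference modes.

\begin{proposition}\label{prop:fold}
For every radial kernel $k(x,y)=\kappa(\|x-y\|_2)$ on $\R^2$ with $\kappa(2)<1$ and $\kappa(\sqrt2)\ne0$, we have $\KEN_k(fP|fQ)>\KEN_k(P|Q)$. For the Gaussian kernel, put $u=1-e^{-2/\sigma^2}$. The novelty spectrum is $(\frac u2,\frac u2)$ before the fold and $\bigl(\frac14(\sqrt{u^2+8u}-u),\frac u2\bigr)$ after it.
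\end{proposition}

Thus switching to another standard radial kernel does not make all $1$-Lipschitz maps safe. Table~\ref{tab} evaluates the Gaussian formulas. Both scores fall as $\sigma$ grows, while their ratio grows like $\log\sigma$.

\begin{table}[h]
\centering
\caption{Gaussian KEN scores in the four-mode example, from the closed forms in Proposition~\ref{prop:fold}.}\label{tab}
\begin{tabular}{rccc}
\toprule
$\sigma$ & Before the fold & After the fold & Ratio\\
\midrule
$1$ & $0.599$ & $0.629$ & $1.05$\\
$10$ & $1.37\times10^{-2}$ & $3.28\times10^{-2}$ & $2.39$\\
$100$ & $1.39\times10^{-4}$ & $5.60\times10^{-4}$ & $4.04$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Published Scores on Generated Image Data}

The appendix of \cite{ken} reports KEN for $20$ ordered pairs of FFHQ-trained models, under three embeddings and two bandwidths per embedding. In all $60$ cases the larger bandwidth gives the smaller score. Corollary~\ref{cor}(a) shows that no dataset could have produced an increase.

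\section{Conclusion}

The KEN score obeys a data-processing inequality under products of real kernels, and residual novelty describes exactly what that inequality says about the novelty spectrum. For the Gaussian kernel, affine contractions never increase the score. Every other map, used in a wide layer, can expose differences that were exponentially hard to see before the layer. Corollary~\ref{cor}(c) shows that a non-smooth kernel can tolerate activations such as ReLU and $\tanh$. Characterizing the safe maps for Laplace and Mat\'ern kernels remains open.

\section{Limitations}

Theorems~\ref{thm:rigid} and~\ref{thm:wide} are worst-case statements. The distributions in Theorem~\ref{thm:wide} have exponentially large supports, and the constant $c$ depends on $f$ and is not explicit. We ran no experiments on trained networks and make no claim about the typical size of the effect. The converse results assume a convex domain. On a curved data manifold, they constrain $f$ only along the segments that the manifold contains. Finally, our inequalities concern eigenvalues and do not describe how the detected eigenvectors change.

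\appendix
\section{Appendix}
\subsection{Proofs}

The proofs follow the order of the statements. Theorems~\ref{thm:rigid} and~\ref{thm:wide} use Theorem~\ref{thm:dist}, whose proof does not depend on our other results.

\subsubsection{Proof of Proposition~\ref{prop:gibbs}}

We may assume $S>0$. Exchanging sums of non-negative terms gives $\sum_r(c_{r+1}-c_r)T_r=\sum_ic_i\lambda_i$. The inequality $\log x\le x-1$ gives
\[
\lambda_i\log(S/\lambda_i)\le c_i\lambda_i+Se^{-c_i}-\lambda_i ,
\]
and summing shows $\KEN\le\sum_ic_i\lambda_i$. Conversely, for $0<\epsilon<1$, the sequence $c_i=-\log\bigl((1-\epsilon)\lambda_i/S+\epsilon2^{-i}\bigr)$, $i\ge1$, is admissible. It satisfies $\sum_ic_i\lambda_i\le\KEN-S\log(1-\epsilon)$. Let $\epsilon\to0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:product}}

We use the following form of the trace minimization principle \cite{kovac}, and include a proof for completeness.

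\begin{lemma}\label{lem:trace}
Let $D=\diag(I_p,-I_q)$, and let $K$ be a PSD matrix of size $N=p+q$. Let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the $p$ largest eigenvalues of $K^{1/2}DK^{1/2}$. For $0\le r<p$,
\[
\sum_{i=r+1}^p\lambda_i=\inf\bigl\{\tr(Z^*KZ):\ Z\in\mathbb C^{N\times(p-r)},\ Z^*DZ=I\bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose first that $K$ is invertible. By Sylvester's law of inertia, $K^{1/2}DK^{1/2}=OD\Gamma O^*$, where $O$ is unitary and $\Gamma$ is a positive diagonal matrix whose first $p$ entries are $\lambda_1,\ldots,\lambda_p$. The invertible substitution $Y=\Gamma^{-1/2}O^*K^{1/2}Z$ gives $Y^*\Gamma Y=Z^*KZ$ and $Y^*DY=Z^*DZ$.

Split $Y$ into its first $p$ rows $Y_+$ and its last $q$ rows $Y_-$. The constraint says $Y_+^*Y_+=I+Y_-^*Y_-\succeq I$. So $Y_+$ has $p-r$ singular values, all at least $1$, and $Y_+Y_+^*\succeq\Pi$ for an orthogonal projection $\Pi$ of rank $p-r$. By Ky Fan's minimum principle,
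\[
\tr(Y^*\Gamma Y)\ \ge\ \tr\bigl(\diag(\lambda_1,\ldots,\lambda_p)\,\Pi\bigr)\ \ge\ \sum_{i=r+1}^p\lambda_i .
\]
Equality holds when the columns of $Y$ are the basis vectors $e_{r+1},\ldots,e_p$.

For singular $K$, apply this to $K+\epsilon I$ and let $\epsilon\downarrow0$. The left side is continuous in $\epsilon$. The right side decreases to its value at $\epsilon=0$, because the infima over $\epsilon$ and $Z$ commute.
\end{proof}

Suppose first that $P,Q$ are finitely supported. Write $P-\eta Q=\sum_{i=1}^N\mu_i\delta_{z_i}$, where the first $p$ weights are positive and the other $q$ are negative. Put $K_{ij}=\sqrt{|\mu_i\mu_j|}\,k(z_i,z_j)$. If $W$ has columns $\sqrt{|\mu_i|}\,\phi(z_i)$, then $C_P-\eta C_Q=WDW^\top$ and $K=W^\top W$. Hence, as in \cite{ken}, $C_P-\eta C_Q$ has the same non-zero eigenvalues as $K^{1/2}DK^{1/2}$.

For $r\ge p$, we have $T_r=0$ under every kernel. For $r<p$, Lemma~\ref{lem:trace} expresses $T_r^k$ as an infimum of linear functions of $k$ over a set that does not depend on $k$. This proves concavity.

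For the product inequality, let $L_{ij}=\ell(z_i,z_j)$, so that $k\ell$ corresponds to the entrywise product $K\circ L$. Since $\ell$ is real and normalized, $L_{ij}=\langle v_i,v_j\rangle$ for unit vectors $v_i\in\R^N$. Take anticommuting Hermitian unitaries $\gamma_1,\ldots,\gamma_N$ of size $s=2^N$, and set $U_i=\sum_a(v_i)_a\gamma_a$. Each $U_i$ is Hermitian, and $U_iU_j+U_jU_i=2L_{ij}I_s$. Therefore
\[
U_i^*U_i=I_s,\qquad \tr(U_i^*U_j)=sL_{ij}.
\]
Let $Z\in\mathbb C^{N\times(p-r)}$ have rows $Z_i$ and satisfy $Z^*DZ=I$. Let $\widetilde Z$ be the $sN\times s(p-r)$ matrix with block rows $Z_i\otimes U_i$. Then
\begin{align*}
\widetilde Z^*(D\otimes I_s)\widetilde Z&=\sum_iD_{ii}\,Z_i^*Z_i\otimes I_s=I,\\
\tr\bigl(\widetilde Z^*(K\otimes I_s)\widetilde Z\bigr)&=\sum_{i,j}K_{ij}\tr(Z_i^*Z_j)\tr(U_i^*U_j)=s\,\tr\bigl(Z^*(K\circ L)Z\bigr).
\end{align*}
The pair $(K\otimes I_s,D\otimes I_s)$ has the eigenvalues of the pair $(K,D)$, each repeated $s$ times. Applying Lemma~\ref{lem:trace} to it, with $sr$ in place of $r$, gives $s\,\tr(Z^*(K\circ L)Z)\ge s\,T_r^k$. Taking the infimum over $Z$ proves $T_r^{k\ell}\ge T_r^k$.

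For general $P,Q$, apply these inequalities to empirical distributions. By the strong law of large numbers in the separable Banach space of trace-class operators, the empirical kernel covariance matrices converge almost surely in trace norm, for each of the finitely many kernels involved. The quantity $T_r=\frac12(\|\Lambda\|_1+\tr\Lambda)-\sum_{i\le r}\lambda_i$ is a trace-norm continuous function of $\Lambda=C_P-\eta C_Q$, so both inequalities pass to the limit. The statements for KEN now follow from Proposition~\ref{prop:gibbs}. \qed

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

(a) If $b=0$, take $P=Q$. Otherwise let $p$ be the number of positive terms of $b$, and let $\theta=\sum_ib_i-\sum_ia_i\in[0,1]$. The vector $a'=(a_1+\theta,a_2,\ldots,a_p)$ majorizes $(b_1,\ldots,b_p)$. By Horn's theorem \cite{horn}, there is a real symmetric matrix with eigenvalues $a'$ and diagonal $b$. It is the Gram matrix of vectors $\sqrt{b_i}\,v_i$ with $\|v_i\|=1$, so $\sum_ib_iv_iv_i^\top$ has eigenvalues $a'$.

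Let $v_{p+1}$ be a unit top eigenvector of this sum, and let $v_0$ be a unit vector orthogonal to $v_1,\ldots,v_{p+1}$. On $\{0,\ldots,p+1\}$, define $k(i,j)=\langle v_i,v_j\rangle$, $\ell(i,j)=\mathbf 1\{i=j\}$, and
\[
P=\sum_{i=1}^pb_i\delta_i+\Bigl(1-\sum_ib_i\Bigr)\delta_0,\qquad Q=\frac\theta\eta\,\delta_{p+1}+\Bigl(1-\frac\theta\eta\Bigr)\delta_0 .
\]
The measure $P-\eta Q$ has weight $-\theta$ at $p+1$ and weight $1-\eta-\sum_ia_i\le0$ at $0$. Its novelty spectrum is therefore $a$ under $k$, and $b$ under $k\ell=\ell$.

(b) Let the data points be pairs $(u,v)$ of unit vectors in $\mathbb C^3$. Let $k$ and $\ell$ have feature maps $u$ and $v$, so that $k\ell$ has feature map $u\otimes v$. Let $P$ be uniform on the six points $(u,\bar u)$ with
\[
u\in\bigl\{e_1,\ e_2,\ (e_1\pm e_2)/\sqrt2,\ (e_1\pm ie_2)/\sqrt2\bigr\}.
\]
Let $Q$ put mass $\frac16$ on each $(e_a,e_b)$ with $a,b\in\{1,2\}$, and mass $\frac13$ on $(e_3,e_3)$. Under $k$, we have $C_P-C_Q=\diag(\frac16,\frac16,-\frac13)$, so $\KEN_k=\frac13\log2$.

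Under $k\ell$, direct expansion gives $C_P=\frac16\Pi+\frac13\xi\xi^*$, where $\Pi$ projects onto $\mathbb C^2\otimes\mathbb C^2$ and $\xi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. Also $C_Q=\frac16\Pi+\frac13\zeta\zeta^*$ with $\zeta=e_3\otimes e_3$. The difference has a single positive eigenvalue, so $\KEN_{k\ell}=0$. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

The score of $(fP,fQ)$ under $k$ equals the score of $(P,Q)$ under $k(f(x),f(y))$. For (a)--(c), it therefore suffices to write the finer kernel as the coarser kernel times some kernel $\ell$.

(a) For $\sigma<\sigma'$, take $\ell(x,y)=\exp\bigl(-(\sigma^{-\alpha}-\sigma'^{-\alpha})\|x-y\|_2^\alpha\bigr)$, which is PSD for $0<\alpha\le2$ \cite{schoenberg}.

(b) Take the Gaussian kernel composed with the linear map $(I-A^\top A)^{1/2}$.

(c) If $h$ is non-decreasing and $1$-Lipschitz, then $g(t)=t-h(t)$ is non-decreasing. Hence $|s-t|=|h(s)-h(t)|+|g(s)-g(t)|$. Take the given kernel composed with $g$ in each coordinate.

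(d) The kernel $k_{m+1}$ is the average of its $m+1$ leave-one-out versions, each distributed as $k_m$. Concavity gives $\mathbb E[\KEN_{k_{m+1}}]\ge\mathbb E[\KEN_{k_m}]$. On a fixed finite support, KEN is a bounded continuous function of the kernel matrix, and $k_m\to k$ almost surely. The limit follows by bounded convergence. \qed

\subsubsection{Proof of Theorem~\ref{thm:rigid}}

Corollary~\ref{cor}(b) shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). We will verify the hypothesis of Theorem~\ref{thm:dist} for $\mathsf d=\Delta$.

\medskip\noindent\textbf{Step 1: from KEN to a compressed trace norm.}
Fix $a,b\in\mathcal X$ with $f(a)\ne f(b)$. Let $\nu=\nu_+-\nu_-$ be a finitely supported signed measure on $\mathcal X$ whose positive and negative parts have the same mass $m$. For small $\epsilon>0$, define the distributions
\[
P_\epsilon=\tfrac12\delta_a+\bigl(\tfrac12-\epsilon m\bigr)\delta_b+\epsilon\nu_+,\qquad
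Q_\epsilon=\bigl(1-\tfrac{\epsilon m}{\eta}\bigr)\delta_b+\tfrac\epsilon\eta\nu_- .
\]
Then $P_\epsilon-\eta Q_\epsilon=\mu_0+\epsilon\nu$, where $\mu_0=\frac12\delta_a-(\eta-\frac12)\delta_b$. The operator $\Lambda(\mu_0)$ has one positive and one negative eigenvalue. Its null space is the orthogonal complement of $\phi(a)$ and $\phi(b)$. Let $\Pi$ be the orthogonal projection onto that space.

All the operators act on a fixed finite-dimensional span of feature vectors. By first-order perturbation theory for symmetric matrices, the eigenvalues of $\Lambda(\mu_0)+\epsilon\Lambda(\nu)$ that tend to zero are $\epsilon\beta_j+O(\epsilon^2)$, where the $\beta_j$ are the eigenvalues of $\Pi\Lambda(\nu)\Pi$ on the range of $\Pi$. The sum $S$ tends to a positive limit, and the top eigenvalue contributes $\lambda_1\log(S/\lambda_1)\le S-\lambda_1=O(\epsilon)$ to the score. Thus
\[
\lim_{\epsilon\downarrow0}\frac{\KEN(P_\epsilon|Q_\epsilon)}{\epsilon\log(1/\epsilon)}=\sum_j\max\{\beta_j,0\}.
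\]
The same formula holds after applying $f$, with the projection $\Pi_{ab}$ onto the orthogonal complement of $\phi(f(a))$ and $\phi(f(b))$. Using (iii) for both $\nu$ and $-\nu$ and adding, we obtain
\begin{equation}\label{eq:compress}
\|\Pi_{ab}\,\Lambda(f\nu)\,\Pi_{ab}\|_1\ \le\ \tau\|\Pi\Lambda(\nu)\Pi\|_1\ \le\ \tau\|\Lambda(\nu)\|_1 .
\end{equation}

\noindent\textbf{Step 2: $f$ takes infinitely many values.}
Taking $\nu=\delta_x-\delta_y$ in \eqref{eq:compress} shows that $x\mapsto\|\Pi_{ab}\phi(f(x))\|^2$ is continuous. This function vanishes at $a$. It is positive wherever $f$ takes a third value, by linear independence of the features. Since $\mathcal X$ is connected, the function takes infinitely many values, and so does $f$.

\medskip\noindent\textbf{Step 3: removing the projections.}
Choose three pairs $(a_j,b_j)$, $j=1,2,3$, with six distinct images. Let $V_j$ be the span of $\phi(f(a_j))$ and $\phi(f(b_j))$, let $\Pi_j=\Pi_{a_jb_j}$, and let $V_4=(V_1+V_2+V_3)^\perp$. The feature space is the direct sum of $V_1,\ldots,V_4$. Let $E_1,\ldots,E_4$ be the corresponding bounded, possibly oblique, projections. For $j\le3$ and $i\ne j$, the projection $E_i$ vanishes on $V_j$, so $E_i=E_i\Pi_j$.

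Put $H=\Lambda(f\nu)$ and expand $H=\sum_{i,i'}E_iHE_{i'}^\top$. For each pair $(i,i')$, there is $j\in\{1,2,3\}\setminus\{i,i'\}$, and the corresponding term equals $E_i\Pi_jH\Pi_jE_{i'}^\top$. By \eqref{eq:compress},
\[
\|\Lambda(f\nu)\|_1\le\tau\Bigl(\sum_{i=1}^4\|E_i\|\Bigr)^2\|\Lambda(\nu)\|_1 .
\]
The constant does not depend on $\nu$. Taking $\nu=P-Q$ and applying Theorem~\ref{thm:dist} proves (i). \qed

\subsubsection{Proof of Theorem~\ref{thm:wide}}

A prime on a distribution denotes its image when $f$ is applied to every block. Put $\varepsilon=2^{-40}$.

\medskip\noindent\textbf{Step 1: a constant gap.}
Let $\tau=2(1+\log(1/\varepsilon))/\varepsilon^2$. By Theorem~\ref{thm:dist}, there are finitely supported $P_0,Q_0$ such that $b=B(P_0,Q_0)$ and $b'=B(P_0',Q_0')$ satisfy $b'>\tau b$. Let $\mathcal X_0$ be the union of their supports. Since $b'>0$, the map $f$ is not constant on $\mathcal X_0$. Set
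\[
N=\Bigl\lceil\frac{\log(1/\varepsilon)}{b'}\Bigr\rceil\le\frac{1+\log(1/\varepsilon)}{b'},\qquad R_0=P_0^{\otimes N},\qquad R_1=Q_0^{\otimes N}.
\]
By \eqref{eq:fvg} and the multiplicativity of $1-B$,
\begin{equation}\label{eq:gap}
\Delta(R_0,R_1)\le\sqrt{2Nb}\le\varepsilon,\qquad \Delta(R_0',R_1')\ge1-(1-b')^N\ge1-\varepsilon .
\end{equation}

\noindent\textbf{Step 2: a coset code.}
Let $m=\lfloor w/(2N)\rfloor\ge1$. A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}$ points. Let $\mathcal D\subseteq\mathbb F_2^m$ be a maximal subspace whose non-zero vectors all have weight greater than $m/10$. By maximality, the balls of radius $m/10$ around $\mathcal D$ cover $\mathbb F_2^m$, so $|\mathcal D|\ge2^{0.53m}$. Hence $\mathcal C=\mathcal D^\perp$ has at most $2^{0.47m}$ elements. The balls of radius $m/10$ around $\mathcal C$ cover at most $2^{0.94m}$ points, so some $v$ has distance greater than $m/10$ from $\mathcal C$.

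Let $P_1$ be the average of $R_{z_1}\otimes\cdots\otimes R_{z_m}$ over $z\in\mathcal C$, and let $Q_1$ be the average over $z\in v+\mathcal C$.

\medskip\noindent\textbf{Step 3: before the map.}
Put $A_0=\frac12(C_{R_0}+C_{R_1})$ and $A_1=\frac12(C_{R_0}-C_{R_1})$. Then $C_{R_j}=A_0+(-1)^jA_1$, with $\|A_0\|_1=1$ and $\|A_1\|_1\le\varepsilon$. The average of $(-1)^{u\cdot z}$ over $z\in\mathcal C$ is $1$ for $u\in\mathcal D$ and $0$ otherwise. Expanding the tensor products therefore gives
\[
C_{P_1}-C_{Q_1}=2\sum_{u\in\mathcal D,\ u\cdot v=1}A_{u_1}\otimes\cdots\otimes A_{u_m}.
\]
Every $u$ in this sum has weight greater than $m/10$. Since $C_{P_1}-\eta C_{Q_1}\preceq C_{P_1}-C_{Q_1}$, we conclude that
\begin{equation}\label{eq:before}
S(P_1|Q_1)\le\Delta(P_1,Q_1)\le2^m\varepsilon^{m/10}=2^{-3m}.
\end{equation}

\noindent\textbf{Step 4: after the map.}
Let $M_0$ project onto the positive eigenspace of $C_{R_0'}-C_{R_1'}$, and let $M_1=I-M_0$. By \eqref{eq:gap}, both $\tr(M_1C_{R_0'})$ and $\tr(M_0C_{R_1'})$ are at most $\varepsilon$. Define the orthogonal projection
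\[
M=\sum_{y:\ \mathrm{dist}(y,\mathcal C)\le m/20}M_{y_1}\otimes\cdots\otimes M_{y_m}.
\]
For fixed $z$, the numbers $\prod_i\tr(M_{y_i}C_{R'_{z_i}})$ form the law of a word $y$ obtained from $z$ by independent bit flips, each of probability at most $\varepsilon$. More than $m/20$ flips occur with probability at most $2^m\varepsilon^{m/20}=2^{-m}$. With at most $m/20$ flips, $y$ is counted in $M$ if $z\in\mathcal C$, and is not counted if $z\in v+\mathcal C$. Thus $\tr(MC_{P_1'})\ge1-2^{-m}$ and $\tr(MC_{Q_1'})\le2^{-m}$, which gives
\begin{equation}\label{eq:after}
S(P_1'|Q_1')\ge\tr\bigl(M(C_{P_1'}-\eta C_{Q_1'})\bigr)\ge1-(1+\eta)2^{-m}.
\end{equation}

\noindent\textbf{Step 5: entropy.}
Let $U$ be uniform on $\mathcal X_0$, let $n=w-mN\ge w/2$, and set $P=P_1\otimes U^{\otimes n}$ and $Q=Q_1\otimes U^{\otimes n}$. This tensors each covariance difference with a PSD matrix of trace one, so the values of $S$ in \eqref{eq:before} and \eqref{eq:after} are unchanged.

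Before the map, there are at most $|\mathcal X_0|^w$ non-zero eigenvalues, so $\KEN(P|Q)\le2^{-3m}w\log|\mathcal X_0|$. Let $H_0$ be the entropy of the eigenvalues of $C_{U'}$. It is positive because $f$ is not constant on $\mathcal X_0$. Eigenvalues multiply under tensor products, so
\[
\KEN(P'|Q')=\KEN(P_1'|Q_1')+S(P_1'|Q_1')\,nH_0\ \ge\ \bigl(1-(1+\eta)2^{-m}\bigr)\frac{wH_0}{2}.
\]
Since $N$, $\mathcal X_0$ and $H_0$ do not depend on $w$, all four bounds hold for a small enough $c>0$ and all large $w$. \qed

\subsubsection{Proof of Theorem~\ref{thm:dist}}

We may assume $\tau\ge1$.

\medskip\noindent\textbf{Step 1: reduction to one dimension.}
Consider a segment $\{x_0+xe:x\in J\}\subseteq\mathcal X$, where $e$ is a unit vector, $J=[-\rho,\rho]$ and $0<\rho\le1$. For a unit vector $u\in\R^{d'}$, put $h(x)=u^\top f(x_0+xe)$. The parametrization of the segment preserves the Gaussian kernel, and projection onto $u$ acts on kernel covariance matrices as a partial trace. Hence
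\begin{equation}\label{eq:scalar}
\mathsf d(hP,hQ)\le\tau\,\mathsf d(P,Q)\qquad\text{for all finitely supported $P,Q$ on $J$.}
\end{equation}
It suffices to show that \eqref{eq:scalar} forces $h$ to be affine with slope in $[-1,1]$. Indeed, $f$ is then affine and $1$-Lipschitz on every short segment of $\mathcal X$, and so, by overlapping them, on every segment. It therefore extends to an affine $1$-Lipschitz map on the affine hull of $\mathcal X$, which we compose with the orthogonal projection onto that hull.

\medskip\noindent\textbf{Step 2: equal moments give close covariance matrices.}
In one dimension, we use the feature map $\phi(z)=e^{-z^2/2}(z^n/\sqrt{n!})_{n\ge0}$, which is defined for all complex $z$. The trace-class-valued function $\Phi(z)=\phi(z)\phi(z)^\top$ is entire, and $\|\Phi(z)\|_1=\|\phi(z)\|^2\le e^{2|z|^2}$. By Cauchy's estimate, its $j$th Taylor coefficient has trace norm at most $e^{2R^2}R^{-j}$ for every $R>0$.

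Let $P,Q$ be supported in $[-t,t]$ with $t\le1$, and suppose their moments agree up to order $m$. The Taylor terms of degree at most $m$ cancel in $C_P-C_Q$. So, for every $R\ge2$,
\begin{equation}\label{eq:moments}
\Delta(P,Q)\le\sum_{j>m}e^{2R^2}(t/R)^j\le e^{2R^2}(t/R)^m .
\end{equation}

\noindent\textbf{Step 3: entire extensions.}
For $n\ge0$, define
\[
g_n(x)=\langle e_n,\phi(h(x))\rangle^2=e^{-h(x)^2}\,\frac{h(x)^{2n}}{n!},\qquad \beta_n=\sup_Jg_n\le1 .
\]
For either choice of $\mathsf d$, \eqref{eq:fvg} and \eqref{eq:scalar} give $B(hP,hQ)\le\tau\Delta(P,Q)$. Apply \eqref{eq:fvg} to $hP,hQ$ with $M=e_ne_n^\top$, and use $(a-b)^2\le4\beta_n(\sqrt a-\sqrt b)^2$ for $a,b\in[0,\beta_n]$. This yields
\begin{equation}\label{eq:test}
\Bigl|\tfrac12\int g_n\,\mathrm d(P-Q)\Bigr|\le\alpha_n\sqrt{\Delta(P,Q)},\qquad \alpha_n:=\sqrt{2\tau\beta_n}.
\end{equation}
Taking $P,Q$ to be point masses shows that $g_n$ is continuous.

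Fix $n$. Let $p_m$ be the best uniform approximation to $g_n$ on $J$ by polynomials of degree at most $m$, and let $\mathcal E_m$ be its error. By Chebyshev's alternation theorem \cite[Chapter 3]{devore}, $g_n-p_m$ takes the values $\pm\mathcal E_m$ with alternating signs at $m+2$ points. The divided difference at these points has coefficients of alternating sign and annihilates polynomials of degree at most $m$. After scaling, it equals $\frac12(P-Q)$ for distributions $P,Q$ with equal moments up to order $m$, and $|\frac12\int g_n\,\mathrm d(P-Q)|=\mathcal E_m$. By \eqref{eq:moments} and \eqref{eq:test},
\[
\mathcal E_m\le\alpha_n\,e^{R^2}R^{-m/2}\qquad\text{for all $m\ge0$ and $R\ge2$.}
\]
Bernstein's growth inequality \cite[Chapter 4]{devore} implies $|p(z)|\le(1+2|z|/\rho)^{\deg p}\sup_J|p|$ for every polynomial $p$ and complex $z$. On a disc $|z|\le r$, put $q=1+2r/\rho$ and choose $R=4q^2$. Then
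\[
|p_{m+1}(z)-p_m(z)|\le2\mathcal E_m\,q^{m+1}\le2\alpha_n\,q\,e^{16q^4}\,2^{-m}.
\]
So $p_m$ converges locally uniformly to an entire function $G_n$ that equals $g_n$ on $J$. As $|p_0|\le\beta_n\le\alpha_n$, we have $|G_n|\le5\alpha_nqe^{16q^4}$ on the disc. Hence there is a constant $c_1$, depending only on $\tau$ and $\rho$, such that
\begin{equation}\label{eq:growth}
|G_n(z)|^2\le\beta_n\,e^{c_1(1+|z|^4)}\qquad\text{for all $n\ge0$ and $z\in\mathbb C$.}
\end{equation}

\noindent\textbf{Step 4: $h$ is affine.}
Since $G_0>0$ on $J$, the function $\psi=G_1/G_0$ is meromorphic, and it equals $h^2$ on $J$. By the identity theorem, $n!\,G_n=G_0\psi^n$ for every $n$. A pole of $\psi$ would be a pole of $G_0\psi^n$ for large $n$, which is impossible. So $\psi$ is entire, and the identity theorem also gives $G_0=e^{-\psi}$.

Let $c_2=1+\max_J\psi$, so that $\beta_n\le c_2^n/n!$. Substituting $G_n=e^{-\psi}\psi^n/n!$ into \eqref{eq:growth} gives
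\[
\frac1{n!}\Bigl(\frac{|\psi(z)|^2}{c_2}\Bigr)^n\le\exp\bigl(2|\psi(z)|+c_1(1+|z|^4)\bigr).
\]
Multiply by $2^{-n}$, sum over $n\ge0$, and take logarithms:
\[
\frac{|\psi(z)|^2}{2c_2}\le\log2+2|\psi(z)|+c_1(1+|z|^4).
\]
Thus $|\psi(z)|=O(1+|z|^2)$. By Liouville's theorem, $h^2$ is a polynomial of degree at most two on $J$.

The kernel is translation invariant, so $h+1$ also satisfies \eqref{eq:scalar}, and $(h+1)^2$ is a polynomial as well. Therefore $h=\frac12\bigl((h+1)^2-h^2-1\bigr)$ is a polynomial whose square has degree at most two. That is, $h(x)=sx+s_0$.

\medskip\noindent\textbf{Step 5: the slope.}
Suppose $|s|>1$, and choose $m$ with $|s|^m>\tau$. Take distinct finitely supported $P,Q$ on $J$ with equal moments up to order $m$. Let $\chi(t)$ be the value of $\mathsf d$ between their images under $x\mapsto tx$. Linear independence of the features and \eqref{eq:fvg} give $\chi(1)>0$.

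Translations and reflections preserve $\mathsf d$, so \eqref{eq:scalar} gives $\chi(|s|t)\le\tau\chi(t)$ for $0<t\le1$. By \eqref{eq:fvg} and \eqref{eq:moments} with $R=2$, we also have $\chi(t)\le e^8t^m$. Hence
\[
0<\chi(1)\le\tau^j\chi(|s|^{-j})\le e^8\bigl(\tau/|s|^m\bigr)^j\qquad\text{for every $j\ge1$.}
\]
The right side tends to zero, a contradiction. So $|s|\le1$. \qed

\subsubsection{Proof of Proposition~\ref{prop:fold}}

Write the features of the two test points as $m_P\pm w_P$, and those of the two reference points as $m_Q\pm w_Q$. Put $a=(1+\kappa(2))/2<1$ and $\beta=\kappa(\sqrt2)$. Then
\[
\|m_P\|^2=\|m_Q\|^2=a,\qquad \|w_P\|^2=\|w_Q\|^2=1-a,\qquad \langle m_P,m_Q\rangle=\beta,
\]
and all other inner products among these four vectors vanish. Moreover $C_P=m_Pm_P^\top+w_Pw_P^\top$, and similarly for $C_Q$.

Both before and after the fold, the novelty spectrum therefore consists of $1-a$ and the top eigenvalue of $m_Pm_P^\top-yy^\top$. Here $y=m_Q$ before the fold and $y=m_Q+w_Q$ after it. With $b=\|y\|^2$, that eigenvalue is
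\[
\lambda(b)=\tfrac12\Bigl(a-b+\sqrt{(a+b)^2-4\beta^2}\Bigr)\ge0 .
\]
The fold changes $b$ from $a$ to $1$, and $\lambda(b)$ is strictly increasing on $[a,1]$ because $\beta\ne0$. The score is strictly increasing in $\lambda$, since its derivative is $\log\bigl((\lambda+1-a)/\lambda\bigr)>0$. For the Gaussian kernel, $a=1-u/2$ and $\beta^2=1-u$, which gives the stated spectra. \qed

\end{document}
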